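# Optimal Initialization of Multi-core Hierarchical ODE Solvers with Any Number of Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The CHORDS sampler of Han et al. speeds up diffusion sampling by starting $K$ solvers at staggered times and letting each correct the next. Its theorem on the best starting times covers $K=3$, and more cores are placed greedily. We analyze the same objective for every $K$. For every speedup $s>1$ we determine the least possible error up to an absolute constant, and attain it with a sequence that has at most two spacings. We find an exact optimum whenever $(K-1)/(s-1)$ is an integer, whenever $s>K$, and on the whole original range $K=3$, $s\ge2$, where the earlier theorem needs correction on two intervals. At fixed speedup the optimal error is $\exp(-\frac{2K\ln K}{s-1}+O(K))$, whereas the greedy error stays bounded away from zero. The objective also equals the worst-case error over a class of nonlinear vector fields, so these results are minimax statements in every dimension.

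## 1. Introduction

Sampling from a diffusion model requires integrating an ODE, with one network call per step. Parallel-in-time samplers shorten this sequential computation by using more processors [1–3]. CHORDS [1] starts $K$ cores at times $0=t^{(1)}<\dots<t^{(K)}<1$ and passes corrections from slower cores to faster ones. The desired speedup fixes $t^{(K)}$, and the other starting times determine the accuracy.

Han et al. score these times by a reward computed on the test equation $\dot x=x$. Their Theorem 2.5 states that, for $K=3$, the reward is maximized by $t^{(2)}=t^{(3)}/2$ if $2\le s\le3$ and by $t^{(2)}=2t^{(3)}-1$ if $s>3$. They leave general $K$ unsolved and iterate the three-core rule instead. We know of no later result on this optimization problem. The difficulty is that the cores communicate with different periods, so the reward is discontinuous in the starting times.

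We write the error as the probability that a random delay exceeds the running time. Optimality then becomes a question about small deviations of weighted sums. Our contributions are as follows.

- We give an exact error formula for every initialization sequence and show that it is a sharp bound for a class of nonlinear ODEs.
- We determine the optimal error up to an absolute constant for all $K$ and $s$. For every $K$, we find an exact optimum on two infinite families of speedups.
- We solve the three-core problem for all $s\ge2$, and show that the greedy rule loses a factor that is superexponential in $K$.

## 2. Optimal Initialization of a Multi-core Solver

Consider $\mathrm d\mathbf x=\mathbf f(\mathbf x,t)\,\mathrm dt$ on $[0,1]$, with initial value $\mathbf x_0$ and solution $\mathbf x_t$. We use the continuous setting of [1], in which each core integrates exactly and at unit speed.

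### 2.1 Multi-core Rectification

Let $\mathsf F_{t,\delta}$ be the flow from $t$ to $t+\delta$, and let $\mathsf G_{t,\delta}(\mathbf x)=\mathbf x+\delta\mathbf f(\mathbf x,t)$ be the Euler step. For a sequence $\mathbf I=[t^{(1)},\dots,t^{(K)}]$ with speedup $s$, put
$$n=K-1,\qquad T=1-t^{(K)}=1/s,\qquad \delta_i=t^{(i+1)}-t^{(i)}\quad(1\le i\le n).$$
The *gaps* $\delta_i$ sum to $1-T$.

Let $\mathbf X_i(\tau)$ be the latent of core $i+1$ at wall-clock time $\tau\le T$, after any rectification due at that time. The cores start from
$$\mathbf X_0(0)=\mathbf x_0,\qquad \mathbf X_i(0)=\mathsf G_{t^{(i)},\delta_i}(\mathbf X_{i-1}(0)).\tag{1}$$
They follow the flow, except that for $i,l\ge1$ with $l\delta_i\le T$,
$$\mathbf X_i(l\delta_i)=(\mathsf F-\mathsf G)_{t,\delta_i}\big(\mathbf X_i((l-1)\delta_i)\big)+\mathsf G_{t,\delta_i}\big(\mathbf X_{i-1}(l\delta_i)\big),\qquad t=t^{(i)}+l\delta_i.\tag{2}$$
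The first output is $\mathbf X_n(T)$.

The start (1) is the one used in the proof of Theorem 2.5 of [1] and in its Algorithm 1. Framework 2.2 of [1] instead starts each core with a single Euler step from $\mathbf x_0$. We treat that variant in Section 3.

**Definition 2.1 (Reward and error).** For the scalar problem $f(x,t)=x$, $x_0=1$, the reward of [1] is $\mathcal R(\mathbf I)=\ln X_n(T)$. We define
$$\mathcal E(\mathbf I)=1-X_n(T)/e,$$
and let $\mathcal E^*(K,s)$ be its infimum over sequences with $K$ cores and speedup $s$.

Since $\mathcal R=1+\ln(1-\mathcal E)$, maximizing the reward is the same as minimizing $\mathcal E$.

### 2.2 A Probabilistic Framework

Let $q(x)=1-(1+x)e^{-x}$, the relative error of an Euler step of length $x$. Let $\xi_1,\dots,\xi_n$ be independent geometric variables with $\mathbb P(\xi_i\ge l)=q(\delta_i)^l$ for $l\ge0$.

**Proposition 2.2 (Exact error).** *Set $Z_0=0$ and $Z_i=\delta_i(\lceil Z_{i-1}/\delta_i\rceil+\xi_i)$. Then $\mathcal E(\mathbf I)=\mathbb P(Z_n>T)$.*

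One can think of a message passed along the cores. It waits for the next rectification on each link, and each attempt on link $i$ fails with probability $q(\delta_i)$. The error is the chance that the message arrives late.

The reward was introduced in [1] as a surrogate. It is also an exact worst case.

**Proposition 2.3 (Nonlinear fields).** *Let $\mathbf f$ be $C^1$, in any dimension, and put $\mathbf a=\partial_t\mathbf f+(\nabla_{\mathbf x}\mathbf f)\mathbf f$. Suppose that $\mathbf f$ and $\mathbf a$ are $1$-Lipschitz in $\mathbf x$ and that $\|\mathbf a(\mathbf x_t,t)\|\le\kappa e^t$. Then every $\mathbf I$ satisfies*
$$\|\mathbf X_n(T)-\mathbf x_1\|\le e\kappa\,\mathcal E(\mathbf I),$$
*with equality for $\mathbf f(\mathbf x,t)=\mathbf x$ and $\|\mathbf x_0\|=\kappa$.*

### 2.3 Initialization Sequence Selection

Let $h=(1-T)/n$ be the mean gap, and put
$$\rho=\frac Th=\frac{K-1}{s-1},\qquad M=\lfloor\rho\rfloor+1,\qquad b=\frac TM<h.$$

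**Definition 2.4 (Two-level sequences).** For $1\le j\le n$, the sequence $\mathbf I_j$ has its first $j$ gaps equal to $a_j=b+n(h-b)/j$ and its other gaps equal to $b$. In particular, $\mathbf I_n$ is the uniform sequence.

A core with gap $b$ receives one more rectification than under uniform spacing, exactly at the deadline. To state how much this can gain, define
$$\gamma=\frac Mn,\qquad \eta=M-\rho\in(0,1],\qquad \omega=\gamma+\eta,\qquad \Lambda=\min\Big\{M,\frac{\ln K}{\ln(1+1/\omega)}\Big\},$$
$$B=\binom{n+M-1}{M}q(h)^M,\qquad \Phi=\min\{1,\ \gamma+\eta\Lambda\}.$$
Note that $\Lambda\ge1$, because $\omega\ge1/n$.

**Theorem 2.5 (Optimal initialization for all $K$).** *There are absolute constants $c,C>0$ such that the following hold for all $K\ge2$ and $s>1$.*

1. *The optimal error satisfies*
$$c\,\Phi B\ \le\ \mathcal E^*(K,s)\ \le\ \min_{1\le j\le n}\mathcal E(\mathbf I_j)\ \le\ C\,\Phi B.$$
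2. *If $(K-1)/(s-1)$ is an integer, the uniform sequence is the unique maximizer of $\mathcal R$. Its error is at most $B$, and every other sequence has error at least $MB/e$.*
3. *If $s>K$, one of $\mathbf I_1,\dots,\mathbf I_n$ maximizes $\mathcal R$.*

Part 2 includes $s=2$ for every $K$, and $s=3$ for every odd $K$. The errors of the $n$ candidates are given explicitly by (5) below.

The uniform sequence always has error between $2B/e$ and $B$, so $\Phi$ measures the full benefit of non-uniform placement. Since $\Phi\ge1/s$, uniform spacing is within a factor $O(s)$ of optimal. It loses a factor of order $K$ when $1-1/n\le\rho<1$.

## 3. Instantiations

**Three cores.** The next result covers the full range of the theorem in [1].

**Theorem 3.1.** *There are thresholds $s_1\in(2,\frac52)$ and $s_2\in(3,5)$, numerically $s_1\approx2.29$ and $s_2\approx4.83$, such that for $K=3$ and $s\ge2$ the reward is maximized by*
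$$t^{(2)}=\begin{cases}1-\frac3{2s},&2<s<s_1,\\[2pt] 1-\frac2s,&3<s<s_2,\\[2pt] \frac{s-1}{2s},&\text{otherwise.}\end{cases}$$
*The sequence given in [1] is optimal for $s=2$ and for $s_1\le s\le s_2$. It is strictly suboptimal for every other $s\ge2$.*

The argument in [1] tests only positions that satisfy a divisibility condition, and it discards $t^{(2)}<1-2/s$. These restrictions miss the optimum on $(2,s_1)$ and on $(s_2,\infty)$, respectively.

**Many cores.** For every $K\ge3$, the greedy rule of [1] has last gap $\delta_n=\min\{T,(1-T)/2\}$. By Proposition 2.2 its error is at least
$$\mathbb P(\delta_n\xi_n>T)=q(\delta_n)^{\lfloor T/\delta_n\rfloor+1},$$
which does not depend on $K$. In contrast, for fixed $s$, Theorem 2.5 and $\ln q(h)=-2\ln K+O_s(1)$ give
$$\ln\mathcal E^*(K,s)=-\frac{2K\ln K}{s-1}+O_s(K).$$
For example, take $K=8$ and $s=2$. The greedy error is at least $q(1/4)^3>10^{-5}$, and the optimal error is at most $3003\,q(1/14)^8<10^{-17}$.

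**Single-step start.** Let $\mathcal E^\circ$ denote the error when (1) is replaced by $\mathbf X_i(0)=\mathbf x_0+t^{(i+1)}\mathbf f(\mathbf x_0,0)$.

**Proposition 3.2.** *Every sequence satisfies $\mathcal E^\circ(\mathbf I)\ge\mathcal E(\mathbf I)$, and $\mathcal E^\circ(\mathbf I_n)<(2s-1)B$. Hence, under this start, uniform spacing is within a factor $O(s^2)$ of optimal for all $K$. It is the unique optimum if $\rho$ is an integer and $M\ge e(2s-1)$. For $K=3$ and $s$ slightly above $2$, the sequence of [1] is again suboptimal.*

## 4. Related Works and Discussions

**Parallel sampling.** Picard iteration [2] and parareal iteration [3] were applied to diffusion sampling before CHORDS. Kou and Wang [4] prove lower bounds on the number of parallel rounds for general samplers. Our lower bounds concern core placement within the framework of [1], which is the closest earlier work.

**Parareal analysis.** With equal gaps, (2) is the parareal update of Lions, Maday and Turinici [5]. Binomial upper bounds of the form $B$ are due to Gander and Vandewalle [6] and Gander and Hairer [7]. The proof of Proposition 2.3 uses the error splitting of [7]. What is new here is the treatment of unequal communication periods, the lower bounds over all placements, and the two-level construction.

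**Small deviations.** Lemma A.1 is a weighted multiset relative of the Manickam–Miklós–Singhi problem on nonnegative sums. The idea of applying Feige's inequality [8] to that problem is due to Alon, Huang and Sudakov [9]. We combine it with the classical Dirichlet mixture identity and Grünbaum's inequality [10]. Feige's constant has recently been sharpened [11, 12], but the original suffices here.

**Limitations.** Outside the cases in Theorems 2.5(2), 2.5(3) and 3.1, we determine the optimum only up to a constant factor, which we have not optimized. Two-level sequences $\mathbf I_j$ are not always exactly optimal (Appendix A.8). We report no experiments. On trained networks, the ablation in [1] favors its non-uniform sequence over a uniform one, and our results suggest that the reason lies in features that the reward does not model.

## 5. Conclusion

The error of hierarchical rectification is the tail probability of a random delay. This identity gives the order of the optimal error for every number of cores and every speedup, along with exact optimizers in several regimes. The exact optimizer at the remaining speedups is open, as is the case of vector fields whose stiffness varies in time.

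## A. Proofs

### A.1 Proof of Propositions 2.2 and 2.3

Write $q_i=q(\delta_i)$. For the test equation, $y_i(\tau)=e^{-t^{(i+1)}-\tau}X_i(\tau)$ is constant between rectifications, and $y_0\equiv1$. Equations (1) and (2) become
$$y_i(0)=(1-q_i)y_{i-1}(0),\qquad y_i(l\delta_i)=q_i\,y_i((l-1)\delta_i)+(1-q_i)\,y_{i-1}(l\delta_i).\tag{3}$$
If $y_{i-1}(\tau)=\mathbb P(Z_{i-1}\le\tau)$, then unrolling (3) gives
$$y_i(l\delta_i)=\sum_{r=0}^l(1-q_i)q_i^r\,\mathbb P\big(Z_{i-1}\le(l-r)\delta_i\big)=\mathbb P(Z_i\le l\delta_i).$$
Since $Z_i$ is a multiple of $\delta_i$, we get $y_i(\tau)=\mathbb P(Z_i\le\tau)$ for all $\tau\le T$. Induction on $i$ proves Proposition 2.2.

For a general field, Grönwall's inequality shows that $\mathsf F_{t,u}$ is $e^u$-Lipschitz. Taylor's formula gives
$$(\mathsf F-\mathsf G)_{t,\delta}(\mathbf x)=\int_0^\delta(\delta-u)\,\mathbf a(\mathsf F_{t,u}(\mathbf x),t+u)\,\mathrm du.$$
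This map therefore has Lipschitz constant at most $e^\delta-1-\delta=e^\delta q(\delta)$, and its norm at $\mathbf x_t$ is at most $\kappa e^{t+\delta}q(\delta)$. The map $\mathsf G_{t,\delta}$ has Lipschitz constant at most $1+\delta=e^\delta(1-q(\delta))$.

The quantity $z_i(\tau)=e^{-t^{(i+1)}-\tau}\|\mathbf X_i(\tau)-\mathbf x_{t^{(i+1)}+\tau}\|$ is nonincreasing between rectifications. Subtracting $\mathbf x_{t+\delta}=(\mathsf F-\mathsf G)(\mathbf x_t)+\mathsf G(\mathbf x_t)$ from (1) and (2) gives
$$z_i(0)\le\kappa q_i+(1-q_i)z_{i-1}(0),\qquad z_i(l\delta_i)\le q_iz_i((l-1)\delta_i)+(1-q_i)z_{i-1}(l\delta_i).$$
By (3), $\kappa(1-y_i)$ satisfies these relations with equality. Hence $z_i\le\kappa(1-y_i)$, which is the claimed bound. The equality case follows from linearity. ∎

### A.2 Preliminary Estimates

The symbol $\gtrsim$ hides absolute constants only. We use $h=1/(n+\rho)$ throughout.

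On $[0,1]$, the function $q$ is increasing and convex, with $q'(x)=xe^{-x}$. The ratio $q(x)/x^2=\int_0^1ue^{-ux}\mathrm du$ is decreasing and lies in $[\frac14,\frac12]$.

For a vector $g$ of nonnegative integers, put $|g|=\sum_i g_i$ and $w(g)=\prod_i q_i^{g_i}=\mathbb P(\xi\ge g)$. If the gaps have sum $L\le1$, then $\prod_i(1-q_i)\ge(1+L)e^{-L}\ge2/e$. Also $Z_n\ge S:=\langle\xi,\delta\rangle$. Thus
$$\tfrac2e\,w(g)\le\mathbb P(\xi=g)\le w(g),\qquad \mathcal E(\mathbf I)\ge\mathbb P(S>T).\tag{4}$$
The probability $\mathbb P(S>T)$ is symmetric in the gaps and nondecreasing in each of them.

For $\mathbf I_j$, rounding occurs at most once, to a multiple of $b$. Since $T=Mb$, it does not affect the event $Z_n>T$. With $A=\xi_1+\dots+\xi_j$, we obtain
$$\mathcal E(\mathbf I_j)=\mathbb P\big(a_jA+b(|\xi|-A)>T\big).\tag{5}$$
In particular $\mathcal E(\mathbf I_n)=\mathbb P(|\xi|\ge M)$. This is at least $2B/e$ by (4). It is at most $B$ by the union bound
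$$\mathbb P(|\xi|\ge N)\le\sum_{|g|=N}w(g).\tag{6}$$

We use two published inequalities.

- **Feige [8].** If $\zeta_1,\dots,\zeta_N$ are independent and nonnegative with means at most $1$, and $\sigma>0$, then $\mathbb P(\sum_i\zeta_i<N+\sigma)\ge\min\{\frac\sigma{1+\sigma},\frac1{13}\}$.
- **Grünbaum [10].** A closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.

Put $B_{k,N}(x)=\binom{k+N-1}Nq(x)^N$, so that $B=B_{n,M}(h)$.

**Lemma A.1.** *Let $d\in(0,1]^k$ have mean $\bar d$. Give each nonnegative integer vector $g$ with $|g|=N$ the weight $\prod_iq(d_i)^{g_i}$.*

*(a) The total weight is at least $B_{k,N}(\bar d)$.*

*(b) For $0<\sigma\le1$, the set $\{\langle g,d\rangle>(N-\sigma)\bar d\}$ has weight at least $\frac\sigma{13e}B_{k,N}(\bar d)$.*

*(c) If $N\ge1$ and the largest entry of $d$ occurs at least $j$ times, the set $\{\langle g,d\rangle\ge N\bar d\}$ has weight at least $\frac1{1040}\min\{1,jN/k\}\,B_{k,N}(\bar d)$.*

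*Proof.* Let $W$ be uniform on the probability simplex in $\mathbb R^k$, and put $Q=\sum_iW_iq(d_i)$. Given $W$, draw $N$ independent indices, choosing $i$ with probability $W_iq(d_i)/Q$. Let $Y_1,\dots,Y_N$ be the corresponding values $d_i/\bar d$.

Since $\mathbb E\prod_iW_i^{g_i}=(k-1)!\prod_ig_i!/(k+N-1)!$, the set $\{\langle g,d\rangle/\bar d\in U\}$ has weight
$$\binom{k+N-1}N\,\mathbb E\Big[Q^N\,\mathbb P_W\Big(\sum_lY_l\in U\Big)\Big]\tag{7}$$
for any $U\subseteq\mathbb R$. Jensen's inequality gives $\mathbb EQ^N\ge q(\bar d)^N$, proving (a).

The event $\Omega=\{\langle W,d\rangle\ge\bar d\}$ has probability at least $1/e$ by Grünbaum's inequality. On $\Omega$, convexity gives $Q\ge q(\bar d)$. For $y=d_i/\bar d$, we have
$$q(d_i)(\min\{y,2\}-1)\ge q(\bar d)(y-1).$$
This follows from monotonicity of $q$ if $y\le2$, and from $q(d_i)\ge y\,q(\bar d)$ if $y>2$. Averaging with weights $W_i$ shows that $\mathbb E_W\min\{Y_1,2\}\ge1$ on $\Omega$.

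For (b), fix $W\in\Omega$ and apply Feige's inequality to $2-\min\{Y_l,2\}$. It gives $\mathbb P_W(\sum_lY_l>N-\sigma)\ge\sigma/13$. Now use (7).

For (c), let $W_*$ be the sum of the coordinates of $W$ at $j$ largest entries of $d$. If $j=k$ it equals $1$. Otherwise it has the law of the $j$-th smallest of $k-1$ independent uniform variables, so Markov's inequality gives $\mathbb P(W_*\le x)\le kx/j$. Hence, with probability at least $1/e-1/10>1/4$, both $\Omega$ and $W_*\ge j/(10k)$ hold. Fix such a $W$.

Put $\zeta_l=\max_id_i/\bar d-Y_l\ge0$ and $\mu=\mathbb E_W\zeta_1$. Since $\mathbb E_WY_1\ge1$, it suffices to bound $\mathbb P_W(\sum_l\zeta_l\le N\mu)$ from below, and we may assume $\mu>0$.

Let $\alpha=\min\{j/(10k),1/(2N)\}$. We have $\mathbb P_W(\zeta_1=0)\ge W_*\ge\alpha$. So the law of $\zeta_1$ is a mixture of the point mass at $0$, with weight $\alpha$, and a nonnegative law with mean $\mu'=\mu/(1-\alpha)$. Exactly one of the $N$ samples comes from the first component with probability $N\alpha(1-\alpha)^{N-1}\ge N\alpha/2$. Given this, Feige's inequality with $\sigma=\frac12$ shows that, with probability at least $1/13$, the others sum to less than $(N-\frac12)\mu'\le N\mu$. Thus
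$$\mathbb P_W\Big(\sum_lY_l\ge N\Big)\ge\frac{N\alpha}{26}\ge\frac{\min\{1,jN/k\}}{260},$$
and (7) proves (c). ∎

### A.3 Proof of Theorem 2.5, Part 1

Put $\Delta=n(h-b)/b=n\eta/\rho$. If $\eta\le\frac12$, then
$$\eta\le\gamma\Delta\le2\eta.\tag{8}$$

**Lower bound.** Fix any sequence and sort its gaps as $d_1\ge\dots\ge d_n$. We bound $P=\mathbb P(S>T)$ from below, using (4) to pass from weights to probabilities.

Apply Lemma A.1 with $N=M$, taking $\sigma=\eta$ in (b) and $j=1$ in (c). Since $T=(M-\eta)h$, this gives
$$P\gtrsim\eta B,\qquad P\gtrsim\min\{1,\gamma\}B.\tag{9}$$
These bounds suffice if $\omega>1/40$ or $\Lambda\le4$. Assume otherwise. Then $M\ge5$, $n\ge40M$, and
$$q(b)^M\ge(1-\eta/M)^{2M}q(h)^M\gtrsim q(h)^M.\tag{10}$$

*Step 1: one very long gap.* Suppose $d_1\ge3b$, so that $T-d_1\le(M-3)h$. By memorylessness of the geometric law, and Lemma A.1(b) with $N=M-2$ and $\sigma=1$,
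$$P\ge q(d_1)\,\mathbb P(S>T-d_1)\gtrsim q(h)B_{n,M-2}(h)=\frac{M(M-1)\,B}{(n+M-1)(n+M-2)\,q(h)}\ge B.$$
The last step uses $q(h)\le h^2\le(n+M-1)^{-2}$. From now on assume $d_1<3b$.

*Step 2: the excess length is spread over many gaps.* We have $\sum_i(d_i-b)=\Delta b>0$. Let $j$ be the least index with $\sum_{i\le j}(d_i-b)\ge\Delta b$, and put $\beta=j\gamma$. By minimality, $d_j>b$.

Lower $d_1,\dots,d_{j-1}$ to $d_j$. This removes a total length of at most $\sum_{i<j}(d_i-b)<\Delta b$, so the new mean still exceeds $b=T/M$. Monotonicity, Lemma A.1(c) and (10) give
$$P\gtrsim\min\{1,\beta\}B.$$
Together with (9), this proves the lower bound unless $\beta<\frac12$ and $\beta<\eta\Lambda/16$.

*Step 3: the excess length is concentrated.* In the remaining case we show that $P\gtrsim B$, using vectors with $|g|=M-1$. Let $u$ be the mean of the original $d_1,\dots,d_j$, and let $v$ be the mean of the other gaps. Put $\epsilon=\Delta/j$.

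We have $b(1+\epsilon)\le u<3b$, so $\eta/\beta\le\epsilon<2$ by (8). Minimality of $j$ gives $\sum_{i>j}(d_i-b)>-(d_j-b)>-2b$. Since $j=\beta n/M\le n/2$,
$$v\ge b(1-4/n)\ge b(1-1/M).$$
Set $r=1+\lceil4/\epsilon\rceil$ and $N=M-1-r$. Then
$$r\le8/\epsilon\le8\beta/\eta\le\Lambda/2\le M/2,\tag{11}$$
so $N\ge1$. Moreover,
$$(r-1)u+(N-1)v\ge b\big[(r-1)+4+(N-1)-1\big]=T.$$
Apply Lemma A.1(b) with $\sigma=1$ to each of the two groups of gaps. We obtain
$$P\gtrsim B_{j,r}(u)\,B_{n-j,N}(v).$$

By (10) and the bound on $v$, we have $q(u)^rq(v)^N\gtrsim q(h)^{M-1}$. The binomial coefficients satisfy
$$\binom{j+r-1}r\ge\max\{1,j/r\}^r,$$
$$\binom{n-j+N-1}N\ge\Big(1-\frac jn\Big)^N\binom{n+N-1}N\ge\frac12\Big(\frac\gamma4\Big)^{r+1}\binom{n+M-1}M.$$
For the last inequality we used $Nj/n\le\beta<\frac12$, and $i/(n+i-1)\ge\gamma/4$ for $M-r\le i\le M$.

By (11), $\gamma\max\{1,j/r\}\ge\max\{\gamma,\eta/8\}\ge\omega/9$. Also $\gamma/q(h)\ge2n\ge K$ and $36/\omega\le(1+1/\omega)^2$. Therefore
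$$P\gtrsim B\,\frac{\gamma}{q(h)}\Big(\frac\omega{36}\Big)^r\ge BK(1+1/\omega)^{-\Lambda}\ge B.$$

**Upper bound.** If $\Phi>10^{-3}$, use $\mathcal E(\mathbf I_n)\le B$. Otherwise $\omega\le\Phi=\gamma+\eta\Lambda\le10^{-3}$, and in particular $n\ge1000M$. Choose
$$r=\lceil8\Lambda\rceil,\qquad j=\lceil r\Delta\rceil,\qquad\beta=j\gamma.$$
By (8), $\beta\le\gamma+2\eta r\le18\Phi\le0.018$, so $j<n$. Also $a_j=b(1+\Delta/j)\le b(1+1/r)$.

By (5), a late arrival requires either $|\xi|\ge M+1$, or $|\xi|=M-p$ and $A>pr$ for some $p\ge0$. Let $V(N,l)$ be the total weight of the vectors with $|g|=N$ and $g_1+\dots+g_j=l$. Since $q(a_j)\le4q(h)$ and $q(b)\le q(h)$,
$$V(N,l)=B_{j,l}(a_j)\,B_{n-j,N-l}(b)\le\binom{j+l-1}l\Big(\frac{4N}n\Big)^lB_{n,N}(h).\tag{12}$$

We have $\binom{j+l-1}l\le j^l$ and $B_{n,M+1}(h)=\frac{n+M}{M+1}q(h)B\le B/(2n)$. So (6) and (12) give
$$\mathbb P(|\xi|\ge M+1)\le\frac B{2n}\sum_{l\ge0}(8\beta)^l\le\frac Bn,$$
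$$\mathbb P(|\xi|=M,\ A\ge1)\le B\sum_{l\ge1}(4\beta)^l\le8\beta B.$$

Terms with $p\ge1$ occur only if $M>r$, in which case $(1+1/\omega)^\Lambda=K$. For $l>r$ we have $j-1<l\Delta$, and hence
$$\binom{j+l-1}l(4\gamma)^l\le\big(4e\gamma(1+\Delta)\big)^l\le(22\omega)^l.$$
Since $\omega\le10^{-3}$, we have $22\omega\le(1+1/\omega)^{-1/2}<\frac12$. Thus $\sum_{l>pr}(22\omega)^l\le(22\omega)^{pr}\le K^{-4p}$. Also $q(h)\ge1/(16n^2)\ge K^{-3}$, so $B_{n,M-p}(h)\le K^{3p}B$. These terms therefore contribute at most $B\sum_{p\ge1}K^{-p}=B/n$.

In total, $\mathcal E(\mathbf I_j)\le(2/n+8\beta)B\le146\,\Phi B$. ∎

### A.4 Proof of Theorem 2.5, Part 2

Let $\rho=m$ be an integer. Then $M=m+1$, $T=mh$ and $h=1/(n+m)$. Since $\mathcal E(\mathbf I_n)\le B$, it suffices to show that every non-uniform $\mathbf I$ has $\mathcal E(\mathbf I)>B$ and $\mathcal E(\mathbf I)\ge MB/e$.

Put $x_i=\delta_i-h$. Let $u$ index a longest gap, and let $v$ index a longest gap among those shorter than $h$.

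If $m=1$, then $\delta_u>T$. So $\mathcal E(\mathbf I)\ge q_u>q(h)\ge4B$, because $\binom{n+1}2q(h)\le\frac14$.

Let $m\ge2$, and put $H_N=\sum_{|g|=N}w(g)$. Unless stated otherwise, sums over $g$ run over $|g|=m$. We have $\sum_gw(g)g_i=\sum_{r=1}^mq_i^rH_{m-r}$ and $\sum_ix_i=0$, so
$$\sum_gw(g)\langle g,x\rangle=\sum_{r=1}^mH_{m-r}\sum_ix_i\big(q_i^r-q(h)^r\big).$$
Every summand on the right is nonnegative. Keep those with $r=1$ and with $i=u$ or $x_i<0$. Since $\sum_{x_i<0}|x_i|\ge x_u$,
$$\sum_gw(g)\langle g,x\rangle\ge H_{m-1}\,x_u(q_u-q_v).\tag{13}$$

For $|g'|=m-1$, the vectors $g'+\mathbf e_u$ and $g'+\mathbf e_v$ both have weight at least $q_vw(g')$. Their inner products with $x$ differ by at least $x_u$. Each $g$ arises in this way at most twice, so
$$\sum_gw(g)|\langle g,x\rangle|\ge\tfrac12H_{m-1}\,x_uq_v.\tag{14}$$
Averaging (13) and (14) gives
$$\sum_gw(g)\langle g,x\rangle_+\ge\tfrac14H_{m-1}x_uq_u.$$

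Now $\langle g,x\rangle\le mx_u$, and $\langle g,x\rangle>0$ means $\langle g,\delta\rangle>T$. By Lemma A.1(a), the vectors with this property have total weight at least
$$\frac{q_uH_{m-1}}{4m}\ge\frac1{4m}\binom{n+m-2}{m-1}q(h)^m=\frac{(m+1)B}{4(n+m)(n+m-1)q(h)}\ge\frac{MB}2.$$
By (4), $\mathcal E(\mathbf I)\ge MB/e$. This exceeds $B$ because $M\ge3$. ∎

### A.5 Proof of Theorem 2.5, Part 3

Here $M=1$, $b=T<\frac12$, $nT<1$ and $h>T$. Given $\mathbf I$, let $j\ge1$ be the number of gaps longer than $T$, and let $J$ index the other gaps.

For $i\in J$, put $z_i=q_i$ if $\delta_i>T/2$, and $z_i=0$ otherwise. Define
$$\Psi(z)=\Big(1+\sum_{i\in J}z_i\Big)\prod_{i\in J}(1-z_i),\qquad D=\sum_{i\in J}(T-\delta_i).$$
The event $S\le T$ forces $\xi_i=0$ outside $J$. It also forces the $\xi_i$ with $T/2<\delta_i\le T$ to sum to at most $1$. Hence
$$1-\mathcal E(\mathbf I)\le\Psi(z)\prod_{i\notin J}(1-q_i).$$

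The gaps outside $J$ have mean $a_j+D/j$. The function $\ln(1-q(x))$ is concave with derivative $-x/(1+x)$, and $a_j>T$. So
$$\prod_{i\notin J}(1-q_i)\le(1-q(a_j))^j\,e^{-2TD/3}.$$

On $[0,q(T)]^J$, we have
$$-\partial_i\ln\Psi=\frac{z_i+\sum_kz_k}{(1-z_i)(1+\sum_kz_k)}\le\frac{nq(T)}{1-q(T)}\le\frac27.$$
Also $q(T)-z_i\le T(T-\delta_i)$. This follows from $q'\le T$ if $\delta_i>T/2$, and from $q(T)\le T^2/2$ otherwise. Thus $\Psi(z)\le\Psi(q(T)\mathbf 1)\,e^{2TD/7}$.

Multiplying the two bounds and using (5),
$$1-\mathcal E(\mathbf I)\le(1-q(a_j))^j\,\Psi(q(T)\mathbf 1)=1-\mathcal E(\mathbf I_j).\qquad∎$$

### A.6 Proof of Theorem 3.1

The values $s=2$ and $s=3$ are covered by Theorem 2.5(2). Write $E_j=\mathcal E(\mathbf I_j)$.

**Case 1: $s>3$.** By Theorem 2.5(3), it suffices to compare $\mathbf I_1$, which has $t^{(2)}=1-2T$, with the uniform sequence $\mathbf I_2$. By (5),
$$\frac{1-E_1}{1-E_2}=\frac{8(1-T^2)(1+q(T))}{(3-T)^2}.$$
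This ratio is strictly increasing on $(0,\frac13]$, because the logarithmic derivative of $(1-T^2)/(3-T)^2$ has the sign of $1-3T$. It exceeds $1$ at $T=\frac13$. At $T=\frac15$ it is at most $\frac{48}{49}\cdot\frac{51}{50}<1$. Its unique crossing of $1$ defines $s_2$.

**Case 2: $2<s<3$.** Now $b=T/2<h<T$ and $a:=a_1=1-3T/2$. Also $q(b)\le\frac1{32}$ and $E_2=3q(h)^2-2q(h)^3$.

Let $u\ge v$ be the two gaps of an arbitrary sequence, and put
$$\chi(u)=1-(1-q(u))(1-q(v))=1-(1+u)(1+v)e^{T-1}.$$
As $u+v=1-T$ is fixed, $\chi$ increases for $u\ge h$. If $a\le T$, that is, if $s\le\frac52$, then (5) gives
$$E_1=q(a)\chi(a)+(1-q(a))q(b)^3.\tag{15}$$

We first show that $\mathcal E\ge\min\{E_1,E_2\}$.

*Suppose $u>T$.* Then $\mathcal E\ge q(u)>q(h)>E_2$. In particular, $E_1>E_2$ for $s>\frac52$.

*Suppose $v>b$.* Then $S\le T$ forces $|\xi|\le1$. With $\bar q=(q(u)+q(v))/2\ge q(h)$, we obtain $1-\mathcal E\le(1-\bar q)^2(1+2\bar q)\le1-E_2$.

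*Suppose $v\le b$ and $u\le T$.* Then $a\le u\le T$, and (4) gives
$$\mathcal E\ge q(u)\chi(u)+(1-q(u))q(v)^3\,\mathbf 1\{v>T/3\}.$$
Put $D=q(u)-q(a)$. By convexity, $D\ge q(b)-q(v)$. The first term exceeds the first term of (15) by at least $Dq(b)$. If $v>T/3$, the second term falls short of its counterpart by at most $4q(b)^2D\le Dq(b)$. If $v\le T/3$, then $D\ge q(b)/3$, and the shortfall is at most $q(b)^3\le Dq(b)$. In both cases $\mathcal E\ge E_1$.

It remains to compare $E_1$ and $E_2$ for $2<s\le\frac52$. Let a dot denote differentiation in $-T$, so that $\dot a=\frac32$, $\dot b=-\frac12$ and $\dot h=\frac12$. With $\chi=\chi(a)$,
$$\dot E_2=3q(h)(1-q(h))q'(h),\qquad \dot E_1\ge\tfrac32q'(a)\chi+q(a)\dot\chi-3q'(a)q(b)^2.$$
Since $\chi\ge2q(h)-q(h)^2$, the first term in the bound for $\dot E_1$ is at least $\dot E_2$. Since $\dot\chi\ge q'(a)(1-q(b))$, the other two terms have positive sum. Thus $E_1-E_2$ is strictly increasing in $s$.

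As $s\downarrow2$, this difference tends to $-q(\frac14)^2(1-q(\frac14))^2<0$. At $s=\frac52$ we have $(a,b,h)=(0.4,0.2,0.3)$, which gives $E_1>0.0047$ and $E_2<0.0041$. The unique zero defines $s_1$. ∎

### A.7 Proof of Proposition 3.2

Under either start, the errors $\varepsilon_i=1-y_i$ satisfy the second recursion in (3), whose coefficients are nonnegative. The single-step start has $\varepsilon_i(0)=q(t^{(i+1)})$. This is at least the initial error under (1), because $\prod_{k\le i}(1+\delta_k)\ge1+t^{(i+1)}$. Hence $\mathcal E^\circ\ge\mathcal E$.

For uniform gaps, $\varepsilon_i(0)\le i^2q(h)$ and $\varepsilon_i(lh)\le q(h)\varepsilon_i((l-1)h)+\varepsilon_{i-1}(lh)$. Induction with Pascal's rule gives
$$\varepsilon_i(lh)\le q(h)^{l+1}\left[\binom{i+l+1}{l+2}+\binom{i+l}{l+2}\right].$$
At $i=n$ and $l=M-1$, the right side is $\frac{2n+M-1}{M+1}B<(2s-1)B$. The two optimality claims follow from Theorem 2.5(1–2) and $\Phi\ge1/s$.

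Finally, let $K=3$ and $s\downarrow2$, and put $x=q(\frac14)$ and $z=q(\frac12)$. The recursion gives
$$\mathcal E^\circ(\mathbf I_2)\to xz+(1-x)x^2,\qquad \mathcal E^\circ(\mathbf I_1)\to x^2z+2(1-x)x^2.$$
The first limit exceeds the second by $x(1-x)(z-x)>0$. ∎

### A.8 The Sequences $\mathbf I_j$ Are Not Always Exactly Optimal

Take $h=0.65\,T$ and let $n\to\infty$ through multiples of $20$. Then $M=2$ and $T$ has order $1/n$. A gap longer than $T$ gives error above $q(h)\ge4B$, so we need only consider gaps of length at most $T$.

For such gaps, $\mathbb P(|\xi|\ge3)=O(n^{-3})$. Summing over $|g|=2$ in (5), with $\alpha=j/n$, gives $\mathcal E(\mathbf I_j)=(F(\alpha)+o(1))\,n^2T^4/8$ uniformly in $j$, where
$$F(\alpha)=\Big(0.4+\frac{0.0225}\alpha\Big)^2-\frac{(1-\alpha)^2}{16}\ge0.4225^2+\Big(0.019-\frac1{64}\Big)\frac{1-\alpha}\alpha\ge0.4225^2.$$

Now take $0.95n$ gaps of length $2T/3$, followed by $0.05n$ gaps of length $T/3$. A vector with $|g|=2$ is late only if it is supported on the longer gaps. The corresponding constant is $(0.95\cdot\frac49)^2<0.4225^2$, so this sequence beats every $\mathbf I_j$ for large $n$. ∎
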